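\documentclass[preprint,12pt]{elsarticle}

\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newcommand*{\SPD}{\mathcal{S}^{++}_p}
\newcommand*{\Sym}{\mathcal{S}_p}
\newcommand*{\EW}{\mathcal{EW}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Prob}{\mathbb{P}}
\newcommand*{\J}{\mathcal{J}}
\newcommand*{\mle}{\widehat{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vvec}{vec}
\DeclareMathOperator{\logm}{logm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{Elliptical Wishart distributions: a short proof of existence,
uniqueness and convergence for the maximum likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the maximum likelihood estimator (MLE) of the center of an Elliptical Wishart distribution.
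Ayadi, Bouchard and Pascal showed that it exists, is unique, and is the limit of a fixed-point algorithm from any starting point.
A two-step proof of this theorem is given under their assumptions.
Existence follows from one inequality, which reduces the likelihood to a function of one variable.
Uniqueness and convergence are obtained together, by enclosing the iterates between two monotone sequences whose limits are identified by a trace.
Geodesic convexity, contraction estimates and descent lemmas are not needed.
The argument also leads to elementary proofs of consistency, asymptotic normality and intrinsic Fisher efficiency, without Huber's general theorems on $M$-estimators.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In applications such as image analysis~\cite{tuzel} and electroencephalography~\cite{barachant}, each observation is itself a covariance matrix.
Elliptical Wishart distributions~\cite{teng} model such observations while allowing for heavy tails.
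The estimation of their center was studied by Ayadi, Bouchard and Pascal~\cite{abp}.
Their main theorem~\cite[Propositions 4 and 5]{abp} states that the likelihood equation has exactly one solution, and that the fixed-point algorithm converges to this maximum likelihood estimator (MLE) from any initial guess.
Their performance analysis is built on it.

Results of this kind have a long history for $M$-estimators of scatter.
Maronna~\cite{maronna} constructs a solution as the limit of a decreasing sequence, which must then be shown to be non-singular.
This route is also taken in the recent work~\cite{sequel} on matrix-variate $t$-distributions, where geodesic convexity is added to get uniqueness and optimality.
Kent and Tyler~\cite{kent} prove convergence of the algorithm by following the extreme eigenvalues of the normalized iterates, uniqueness being already known; see also~\cite{ollila}.
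The closest general framework is that of D\"umbgen, Pauly and Schweizer~\cite{dumbgen}, which includes matrix-valued samples%
\footnote{
    Apart from Tyler's case, the function $\psi$ of Section~\ref{sec:mle} is taken there to be strictly increasing everywhere.
    The assumptions of~\cite{abp} allow it to be eventually constant.
}.
They study convexity and coercivity along matrix exponentials, then treat the algorithm separately.
Sra and Hosseini~\cite{sra} use contraction in the Thompson metric.
Concerning asymptotics, \cite{abp} relies on two theorems of Huber~\cite{huber67}%
\footnote{
    We have not had access to the supplement of~\cite{abp}.
    Our account of its methods is based on its main text and on~\cite{sequel}.
}.

These methods also accommodate singular samples, which explains part of their length.
Even for positive definite samples, however, they need uniqueness among arbitrary solutions, and hence some strict convexity or strict contraction.
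The proof below only compares two solutions that are already ordered, for which a scalar identity is enough.

This paper has two aims:
\textit{(i)} to prove the main theorem of~\cite{abp}, at full strength, with as few tools as possible;
and \textit{(ii)} to derive the asymptotic results of~\cite{abp} from the same tools.
The contributions are:
\begin{itemize}
    \item A proof of existence by a single inequality (Proposition~\ref{prop:exist}).
    It directly provides a global maximizer of the likelihood, so that neither non-singularity nor optimality has to be checked afterwards.
    \item One argument for both uniqueness and convergence (Proposition~\ref{prop:conv}), which uses only non-strict matrix inequalities.
    \item Proofs of consistency, asymptotic normality and intrinsic Fisher efficiency (Section~\ref{sec:perf}).
    They start from a deviation bound obtained by evaluating the fixed-point map at two matrices.
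\end{itemize}
Several ingredients are classical.
Obtaining existence from the boundary behavior of the likelihood is the strategy of~\cite{kent}, and a bound that separates the eigenvalues appears in~\cite[Lemma 3]{ollila}, where it comes from a penalty term.
Monotone iteration is used in~\cite{maronna}.
Enclosing iterates between two monotone sequences is the device of Yates~\cite{yates}, whose theorem is applied to scatter estimation in~\cite{couillet}; he first derives uniqueness from a strict scaling property.
The trace identity is standard, see, \textit{e.g.},~\cite[Eq.~(8)]{ollila}.
The simplification lies in inequality~\eqref{eq:coercive} and in the way these ingredients are combined.

No result of~\cite{abp} is used.
The main theorem is proved entirely within Section~\ref{sec:mle}.
Routine moment computations for Section~\ref{sec:perf} are placed in the supplementary materials at the end of the paper.

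\section{Elliptical Wishart distributions}

This section recalls the model, then the geometric quantities that appear in the performance analysis.
The spaces of symmetric and of symmetric positive definite $p\times p$ matrices are denoted $\Sym$ and $\SPD$.
We write $A\preceq B$ when $B-A$ is positive semi-definite, $I$ for the identity of size $p$, $\|\cdot\|$ for the spectral norm, and $\logm$ for the matrix logarithm.

\subsection{Statistical model}

The model is specified by its density, given in Definition~\ref{def:EW}.

\begin{definition}[Elliptical Wishart distributions~\cite{teng}]
\label{def:EW}
Let $n>p$ be an integer and $G\in\SPD$.
The distribution $\EW(G,n,h)$ on $\SPD$ has a density equal to a constant, independent of $G$, times
\[
    \det(G)^{-n/2}\det(S)^{(n-p-1)/2}\,h(\tr(G^{-1}S)),
\]
where the density generator $h$ satisfies $\int_0^\infty h(t)t^{np/2-1}dt<\infty$.
\end{definition}

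As in~\cite{abp}, $h$ is positive and differentiable on $[0,\infty)$, so that one can set
\[
    u(t)=-2h'(t)/h(t),
    \qquad
    \psi(t)=t\,u(t),
    \qquad
    \varphi(t)=t^{np/2}h(t).
\]
For $K\geq1$ samples $S_1,\dots,S_K\in\SPD$, let $q_k(G)=\tr(G^{-1}S_k)$.
After dropping a constant, the negative log-likelihood reads
\begin{equation}
    L(G)=\frac{nK}{2}\log\det(G)-\sum_{k=1}^K\log h(q_k(G)).
    \label{eq:L}
\end{equation}
The letter $C$ denotes positive constants that depend only on $n$, $p$ and $h$, and may change from one occurrence to the next.

\subsection{Fisher information geometry}

Let $Q=\tr(G^{-1}S)$ with $S\sim\EW(G,n,h)$.
Following~\cite{abp}, define%
\footnote{
    It is shown in Section~\ref{sec:perf} that $u'$ exists almost everywhere and that the expectation is finite.
}
\[
    \alpha=\frac n2\left(1+\frac{2\,\E[Q^2u'(Q)]}{np(np+2)}\right),
    \qquad
    \beta=\frac n2\left(\alpha-\frac n2\right).
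\]
The Fisher metric at $I$ is represented by the operator $\J(\xi)=\alpha\xi+\beta\tr(\xi)I$ on $\Sym$.
The squared Fisher distance is
\begin{equation}
    \delta^2(A,G)=\tr(\Lambda\,\J(\Lambda)),
    \qquad
    \Lambda=\logm(G^{-1/2}AG^{-1/2}).
    \label{eq:dist}
\end{equation}
Here, these formulas only serve as definitions.

\section{Maximum likelihood estimator and convergence analysis}
\label{sec:mle}

In this section, the samples are arbitrary elements of $\SPD$.
We first state the likelihood equation and the assumptions.
The main theorem is then proved in two steps: \textit{(i)} existence; and \textit{(ii)} uniqueness together with convergence.

\subsection{Maximum likelihood estimator}

An MLE is a minimizer of $L$ over $\SPD$.
Differentiating~\eqref{eq:L} in a direction $\xi\in\Sym$ gives $\frac{nK}{2}\tr(G^{-1}(G-F(G))G^{-1}\xi)$, where
\[
    F(G)=\frac1{nK}\sum_{k=1}^K u(q_k(G))\,S_k.
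\]
Every MLE therefore solves the fixed-point equation $G=F(G)$.
The fixed-point algorithm is the recursion $G_{\ell+1}=F(G_\ell)$.
The three assumptions of~\cite{abp} are the following.

\begin{assumption}
\label{as:1}
The function $u$ is continuous, positive and non-increasing.
\end{assumption}

\begin{assumption}
\label{as:2}
The function $\psi$ is non-decreasing and $np<\sup\psi\leq+\infty$.
\end{assumption}

\begin{assumption}
\label{as:3}
The function $\psi$ is strictly increasing on $\{t:\psi(t)<\sup\psi\}$.
\end{assumption}

\subsection{Existence of the maximum likelihood estimator}

Since the samples are positive definite, each $q_k(G)$ controls every eigenvalue of $G^{-1}$.
Proposition~\ref{prop:exist} uses this to reduce existence to the decay of $\varphi$.

\begin{proposition}[Existence of the MLE]
\label{prop:exist}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $L$ attains its minimum on $\SPD$.
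In particular, $F$ has a fixed point in $\SPD$.
\end{proposition}

\begin{proof}
As $u>0$, $h$ is decreasing, so $\varphi(t)\leq h(0)t^{np/2}$.
For large $t$, $t\varphi'(t)/\varphi(t)=(np-\psi(t))/2$ stays below a negative constant.
Hence, for some $\eta>0$,
\begin{equation}
    \varphi(t)\leq C e^{-\eta|\log t|}
    \qquad\text{for all }t>0.
    \label{eq:decay}
\end{equation}
Let $\lambda>0$ be the least of all eigenvalues of the samples, and let $g_1,\dots,g_p$ be the eigenvalues of $G$.
For all $k$ and $i$, we have $q_k(G)\geq\lambda/g_i$, so $h(q_k(G))\leq h(\lambda/g_i)$.
Taking logarithms and averaging over $k$ and $i$,
\begin{equation}
\begin{aligned}
    \frac{L(G)}{K}-\frac{np}{2}\log\lambda
    &\geq-\frac1p\sum_{i=1}^p\log\varphi(\lambda/g_i)\\
    &\geq\frac{\eta}{p}\sum_{i=1}^p|\log(g_i/\lambda)|-C.
\end{aligned}
\label{eq:coercive}
\end{equation}
Thus the continuous function $L$ has compact sublevel sets in $\SPD$, and it attains its minimum.
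\end{proof}

\begin{remark}
The proof only needs $\varphi$ to vanish at $0$ and $+\infty$.
This holds for every non-increasing density generator, because $\varphi(t)\leq C\int_{t/2}^{t}h(s)s^{np/2-1}ds$.
An MLE thus exists as soon as $h$ is positive, continuous and non-increasing on $(0,\infty)$, with no condition on $\psi$.
\end{remark}

\subsection{Uniqueness and convergence of the fixed-point algorithm}

Three properties can be read from the definition of $F$.
First, inversion reverses the order and $u$ is non-increasing, so
\begin{equation}
    A\preceq B
    \quad\Longrightarrow\quad
    q_k(A)\geq q_k(B)\text{ for all }k
    \quad\Longrightarrow\quad
    F(A)\preceq F(B).
    \label{eq:order}
\end{equation}
Second, $\psi$ is non-decreasing, so
\begin{equation}
    \frac{F(rA)}{r}=\frac1{nK}\sum_{k=1}^K\psi\Big(\frac{q_k(A)}{r}\Big)\frac{S_k}{q_k(A)}
    \quad\text{is non-increasing in }r>0.
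    \label{eq:scale}
\end{equation}
Third, multiplying by $A^{-1}$ and taking the trace,
\begin{equation}
    F(A)=A
    \quad\Longrightarrow\quad
    \frac1K\sum_{k=1}^K\psi(q_k(A))=np.
    \label{eq:trace}
\end{equation}
They yield the rest of the main theorem, stated in Proposition~\ref{prop:conv}.

\begin{proposition}[Uniqueness of the MLE and convergence]
\label{prop:conv}
Under Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3}, $F$ has exactly one fixed point $\mle$ in $\SPD$, which is the unique minimizer of $L$.
For every $G_0\in\SPD$, the sequence $G_{\ell+1}=F(G_\ell)$ converges to $\mle$.
\end{proposition}

\begin{proof}
Let $\mle$ be a minimizer of $L$.
Choose $r\geq1$ such that $A_0=\mle/r$ and $B_0=r\mle$ satisfy $A_0\preceq G_0\preceq B_0$, and let $A_\ell$, $B_\ell$ be their iterates under $F$.
By~\eqref{eq:scale}, $A_0\preceq A_1$ and $B_1\preceq B_0$.
By~\eqref{eq:order} and induction, $A_\ell$ is non-decreasing, $B_\ell$ is non-increasing, and both $G_\ell$ and $\mle$ lie between $A_\ell$ and $B_\ell$.
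The two monotone sequences thus converge%
\footnote{
    Their quadratic forms are monotone and bounded, and the entries are recovered by polarization.
}
to limits with $A_0\preceq A\preceq\mle\preceq B$.
By continuity, $A$ and $B$ are fixed points.

We have $\psi(q_k(A))\geq\psi(q_k(B))$ for every $k$, and both sides average to $np$ by~\eqref{eq:trace}.
So equality holds for every $k$, and for some $k$ the common value is at most $np<\sup\psi$.
For this $k$, Assumption~\ref{as:3} gives
\[
    0=q_k(A)-q_k(B)=\tr\big((A^{-1}-B^{-1})S_k\big).
\]
As $A^{-1}-B^{-1}\succeq0$ and $S_k$ is positive definite, $A=B$.
Hence $G_\ell\to\mle$.

Taking for $G_0$ any fixed point, in particular any minimizer of $L$, shows that it equals $\mle$.
\end{proof}

This completes the proof of~\cite[Propositions 4 and 5]{abp}.

\begin{remark}
The proof shows exactly how much of Assumption~\ref{as:3} is needed.
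Call a value of $\psi$ flat if it is taken on a whole non-empty open interval.
Under Assumptions~\ref{as:1} and~\ref{as:2}, the conclusion of Proposition~\ref{prop:conv} holds for all samples of size $K$ if and only if $np$ is not an average of $K$ flat values, repetitions allowed.
Indeed, if $A\neq B$ above, then $q_k(A)>q_k(B)$ for all $k$, so all the values $\psi(q_k(A))$ are flat.
Conversely, if $\psi$ is constant near each $t_k>0$ and $\frac1K\sum_k\psi(t_k)=np$, take $S_k=t_kI/p$.
Then~\eqref{eq:scale} gives $F(rI)=rI$ for all $r$ near $1$.
\end{remark}

Convergence also gives a way to locate the MLE from a single evaluation of $F$.
It is recorded in Proposition~\ref{prop:comp}, which drives the next section.

\begin{proposition}[Comparison principle]
\label{prop:comp}
Under Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3}, let $A\in\SPD$.
If $F(A)\preceq A$, then $\mle\preceq A$.
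If $F(A)\succeq A$, then $\mle\succeq A$.
\end{proposition}

\begin{proof}
By~\eqref{eq:order}, the iterates of $A$ are non-increasing in the first case and non-decreasing in the second.
They converge to $\mle$.
\end{proof}

\section{Performance analysis}
\label{sec:perf}

We now recover the asymptotic results~\cite[Propositions 9, 10 and 11]{abp}.
Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} are in force, and $S,S_1,S_2,\dots$ are independent with distribution $\EW(G,n,h)$.
The fixed-point map and the MLE of the first $K$ samples are denoted $F_K$ and $\mle_K$.
The latter is measurable, being a limit of iterates.
Applying one congruence to the samples and to the argument of $L$ changes $L$ by a constant.
Hence $G^{-1/2}\mle_KG^{-1/2}$ is the MLE of samples from $\EW(I,n,h)$, and all proofs are written for $G=I$.

No further smoothness has to be assumed.
Since $u$ is non-increasing and $\psi$ is non-decreasing, $u(s)$ lies between $u(t)$ and $u(t)t/s$, so
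\begin{equation}
    |u(s)-u(t)|\leq u(t)\,|t/s-1|
    \qquad\text{for all }s,t>0.
    \label{eq:lip}
\end{equation}
Thus $u$ is locally Lipschitz on $(0,\infty)$.
It is differentiable almost everywhere, with $t|u'(t)|\leq u(t)$.
The required facts about one observation are gathered in Proposition~\ref{prop:mom}.

\begin{proposition}[Moments of one observation]
\label{prop:mom}
Let $S\sim\EW(I,n,h)$, $Q=\tr(S)$ and $m(r)=\E[\psi(Q/r)]/(np)$.
\begin{enumerate}
    \item[(i)] $Q$ has a density, and all moments of $\psi(Q)$ and $\|\logm S\|$ are finite.
    \item[(ii)] $\E[u(Q/r)S]=nr\,m(r)I$ for $r>0$.
    There is $c>0$ such that $m(e^{s})\leq1-cs$ and $m(e^{-s})\geq1+cs$ for $0\leq s\leq1$.
    \item[(iii)] $Y=\frac12(u(Q)S-nI)$ is centered and its covariance operator is $\J$, which is positive definite.
    Moreover, for $\xi\in\Sym$,
    \[
        \xi+\frac1n\E[u'(Q)\tr(\xi S)S]=\frac2n\J(\xi).
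    \]
\end{enumerate}
\end{proposition}

\begin{proof}
The computation is carried out in the supplementary materials below.
\end{proof}

The root of a monotone scalar estimating equation can be located by checking signs at two points, as in~\cite{huber64}.
Proposition~\ref{prop:comp} lets us do the same with matrices%
\footnote{
    For concentration bounds on the weights of scatter $M$-estimators in high dimension, see~\cite{romanov}.
}.
The result is Proposition~\ref{prop:cons}.

\begin{proposition}[Deviation bound and consistency of $\mle_K$]
\label{prop:cons}
Let $d_K=\|\logm(G^{-1/2}\mle_KG^{-1/2})\|$.
For all $K\geq1$ and $0<s\leq1$,
\begin{equation}
    \Prob(d_K>s)\leq\frac{C}{K^2s^4}.
    \label{eq:dev}
\end{equation}
In particular, $\mle_K\to G$ almost surely.
\end{proposition}

\begin{proof}
Let $r=e^{\pm s}$.
The matrix $F_K(rI)/r$ is an average of $K$ i.i.d.\ matrices with mean $m(r)I$.
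Their norms are at most $\psi(Q_k/r)/n\leq e\,\psi(Q_k)/n$, where $Q_k=\tr(S_k)$.
An average of $K$ independent copies of a centered scalar $X$ has fourth moment at most $3\E[X^4]/K^2$.
Applying this to each entry, Markov's inequality gives
\[
    \Prob\big(\|F_K(rI)/r-m(r)I\|>cs\big)\leq\frac{C}{K^2s^4}.
\]
Outside these two events, Proposition~\ref{prop:mom}(ii) gives $F_K(e^sI)\preceq e^sI$ and $F_K(e^{-s}I)\succeq e^{-s}I$.
Then $e^{-s}I\preceq\mle_K\preceq e^sI$ by Proposition~\ref{prop:comp}, \textit{i.e.}, $d_K\leq s$.
This proves~\eqref{eq:dev}.
The Borel--Cantelli lemma gives the last claim.
\end{proof}

With consistency in hand, Proposition~\ref{prop:clt} follows from the usual linearization of the likelihood equation, whose remainder is dominated thanks to~\eqref{eq:lip}%
\footnote{
    An upper bound on $\psi'$ is also assumed at this point in~\cite{abp}.
    It is automatic, since $\psi'\leq u\leq u(0)$ wherever $\psi'$ exists.
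}.

\begin{proposition}[Asymptotic normality of $\mle_K$]
\label{prop:clt}
As $K\to\infty$, $\sqrt K\vvec(\mle_K-G)$ converges in distribution to $\mathcal{N}(0,\Delta)$, where
\[
    \Delta=\frac1{2\alpha}(I_{p^2}+K_{pp})(G\otimes G)
    -\frac{\beta}{\alpha(\alpha+p\beta)}\vvec(G)\vvec(G)^\top
\]
and $K_{pp}$ is the commutation matrix.
\end{proposition}

\begin{proof}
For $\xi\in\Sym$ with $\|\xi\|<1$, define $R(\xi,S)$ by
\[
    u\big(\tr((I+\xi)^{-1}S)\big)S=u(Q)S-u'(Q)\tr(\xi S)S+R(\xi,S).
\]
For $0<\varepsilon<1$, let $\omega_\varepsilon(S)=\sup_{0<\|\xi\|\leq\varepsilon}\|R(\xi,S)\|/\|\xi\|$.
Almost surely $u$ is differentiable at $Q$, and then $\omega_\varepsilon(S)\to0$ as $\varepsilon\to0$.
The ratio $Q/\tr((I+\xi)^{-1}S)$ is within $\|\xi\|$ of $1$, so~\eqref{eq:lip} and $\|S\|\leq Q$ give $\omega_\varepsilon(S)\leq2\psi(Q)$.
By dominated convergence, $\E[\omega_\varepsilon(S)]\to0$.

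Let $\xi_K=\mle_K-I$, which tends to $0$ almost surely.
The strong law of large numbers, applied to $\omega_{1/j}(S_k)$ for each $j\geq2$, shows that $\frac1K\sum_kR(\xi_K,S_k)=o(\|\xi_K\|)$ almost surely.
Writing $\bar Y_K$ for the average of the matrices $\frac12(u(Q_k)S_k-nI)$, the fixed-point equation becomes
\[
    \xi_K+\frac1{nK}\sum_{k=1}^Ku'(Q_k)\tr(\xi_KS_k)S_k=\frac2n\bar Y_K+o(\|\xi_K\|).
\]
By the strong law and Proposition~\ref{prop:mom}(iii), the linear operator acting on $\xi_K$ on the left tends to $\frac2n\J$, which is invertible.
Hence $\xi_K=\J^{-1}(\bar Y_K)+o(\|\bar Y_K\|)$ almost surely.
By the central limit theorem, $\sqrt K\xi_K$ converges in distribution to a centered Gaussian $Z\in\Sym$ with covariance operator $\J^{-1}\J\J^{-1}=\J^{-1}$.
Finally,
\[
    \J^{-1}(\xi)=\frac1\alpha\xi-\frac{\beta}{\alpha(\alpha+p\beta)}\tr(\xi)I,
\]
and $\frac12(I_{p^2}+K_{pp})$ is the orthogonal projector onto $\vvec(\Sym)$.
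So $\vvec(G^{1/2}ZG^{1/2})$ has covariance $\Delta$.
\end{proof}

It remains to show that the mean squared Fisher distance is asymptotically $p(p+1)/(2K)$, the intrinsic Cram\'er-Rao bound considered in~\cite{abp}.
Convergence in distribution does not suffice for this.
In Proposition~\ref{prop:eff}, the required uniform integrability comes from~\eqref{eq:coercive} and~\eqref{eq:dev}.

\begin{proposition}[Intrinsic Fisher efficiency of $\mle_K$]
\label{prop:eff}
As $K\to\infty$, $K\delta^2(\mle_K,G)$ converges in distribution to $\chi^2(p(p+1)/2)$, and
\[
    K\,\E[\delta^2(\mle_K,G)]\longrightarrow\frac{p(p+1)}2.
\]
\end{proposition}

\begin{proof}
Since $\logm(I+\xi)=\xi+O(\|\xi\|^2)$, \eqref{eq:dist} shows that $K\delta^2(\mle_K,I)$ converges in distribution to $\tr(Z\J(Z))$.
This has the stated law, because $\J^{1/2}(Z)$ is standard Gaussian in $\Sym$.

As $\delta^2(\mle_K,I)\leq Cd_K^2$, it suffices to prove that $Kd_K^2$ is uniformly integrable.
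On $\{d_K\leq1\}$ this follows from~\eqref{eq:dev}, which gives
\[
    \Prob(Kd_K^2\mathbf{1}_{d_K\leq1}>x)\leq C/x^2
    \qquad\text{for all }x>0.
\]
For the other part, let $b=\max_{k\leq K}Q_k$.
Then $L(\mle_K)/K\leq L(bI)/K\leq\frac{np}2\log b-\log h(1)$, and~\eqref{eq:coercive} yields
\[
    d_K\leq C(1+|\log\lambda|+|\log b|)\leq C\Big(1+\max_{k\leq K}\|\logm S_k\|\Big).
\]
Hence $\E[d_K^8]\leq CK$ by Proposition~\ref{prop:mom}(i).
H\"older's inequality and~\eqref{eq:dev} now give
\[
    K\,\E[d_K^2\mathbf{1}_{d_K>1}]\leq K(CK)^{1/4}(C/K^2)^{3/4}\longrightarrow0.
    \qedhere
\]
\end{proof}

\section*{Supplementary materials}

\begin{proof}[Proof of Proposition~\ref{prop:mom}]
Put $N=np$ and $V=S/Q$.
In the coordinates $(Q,V)$, Lebesgue measure on $\SPD$ is proportional to $Q^{p(p+1)/2-1}dQ\,dV$, so the density of Definition~\ref{def:EW} factorizes.
Thus $Q$ and $V$ are independent, $Q$ has density proportional to $\varphi(t)/t$, and the law of $V$ does not depend on $h$.

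This law can therefore be computed from $W=XX^\top$, where $X$ is a standard Gaussian $p\times n$ matrix.
We have $\tr(W)\sim\chi^2(N)$, $\E[W]=nI$ and, by the Gaussian fourth moment formula, $\E[\tr(\xi W)W]=2n\xi+n^2\tr(\xi)I$.
Dividing by the moments of $\tr(W)$,
\begin{equation}
    \E[V]=\frac1pI,
    \qquad
    \E[\tr(\xi V)V]=\frac{2n\xi+n^2\tr(\xi)I}{N(N+2)}.
    \label{eq:V}
\end{equation}

\textit{(i)}
For each $j\geq0$, the function $\psi^j\varphi$ satisfies a bound of the form~\eqref{eq:decay}.
This is clear if $\psi$ is bounded.
Otherwise $t\varphi'(t)/\varphi(t)\to-\infty$, so $\varphi$ decays faster than any power, while $\psi(t)\leq u(0)t$.
Hence $\psi(Q)$ and $\log Q$ have moments of all orders.
The eigenvalues of $V$ lie in $(0,1]$, so $\|\logm S\|\leq|\log Q|+|\log\det V|$.
Finally, $\log\det V$ is distributed as $\log\det W-p\log\tr W$.
It has moments of all orders, because $\det W$ is distributed as a product of independent $\chi^2(n),\dots,\chi^2(n-p+1)$ variables~\cite[Section 3.2]{muirhead}.

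\textit{(ii)}
The first identity follows from $u(Q/r)S=r\psi(Q/r)V$ and~\eqref{eq:V}.
Next, $\varphi'=(N-\psi)\varphi/(2t)$, and $0\leq t\psi'\leq\psi$ almost everywhere.
By the bounds in (i), the locally Lipschitz functions $\varphi$ and $\psi\varphi$ vanish at $0$ and $+\infty$ and have integrable derivatives.
Integrating these derivatives gives
\begin{equation}
    \E[\psi(Q)]=N,
    \qquad
    \var[\psi(Q)]=2\,\E[Q\psi'(Q)].
    \label{eq:ibp}
\end{equation}
The variance is positive, since $\psi$ is continuous and non-constant and $Q$ has a positive density.
As $|\psi(Q/r)-\psi(Q)|\leq\psi(Q)|1/r-1|$, one may differentiate $m$ under the expectation.
So $m(1)=1$ and $m'(1)=-\var[\psi(Q)]/(2N)<0$.
This gives the two inequalities for small $s$.
Since $m$ is non-increasing, they extend to $s\leq1$ with a smaller $c$.

\textit{(iii)}
By (ii), $\E[Y]=0$.
Put $\theta=\E[Q^2u'(Q)]/(N(N+2))$, which is finite because $Q^2|u'(Q)|\leq\psi(Q)$.
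Then $\alpha=\frac n2(1+2\theta)$ and $\beta=\frac{n^2}2\theta$.
From $t\psi'=\psi+t^2u'$ and~\eqref{eq:ibp}, we get $\E[\psi(Q)^2]=N(N+2)(1+2\theta)$.
Hence, by~\eqref{eq:V},
\begin{align*}
    \E[\tr(\xi Y)Y]
    &=\frac{1+2\theta}4\big(2n\xi+n^2\tr(\xi)I\big)-\frac{n^2}4\tr(\xi)I=\J(\xi),\\
    \xi+\frac1n\E[u'(Q)\tr(\xi S)S]
    &=(1+2\theta)\xi+n\theta\tr(\xi)I=\frac2n\J(\xi).
\end{align*}
The operator $\J$ acts as $\alpha$ on traceless matrices and as $\alpha+p\beta$ on $I$.
We have $\alpha>0$ because $\E[\psi(Q)^2]>0$, and $p(\alpha+p\beta)=\E[\tr(Y)^2]=\var[\psi(Q)]/4>0$.
\end{proof}

\end{document}
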